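# A Small Avoidable Penalty Can Stall Softmax Policy Gradient for a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Malegaonkar, Patil and Christensen (2026) observed that a small avoidable penalty stops recurrent agents from learning, and that episodic bonuses restore learning. Their formal results concern objectives and leave these dynamics open. We determine how long such a freeze can last for tabular softmax policy gradient, started from the uniform policy with a constant step size and no entropy term.

On a corridor with $n$ tiles and $O(n)$ actions, the initial policy succeeds with probability above 1%, and exact gradient ascent with a small step solves the task in $O(n)$ iterations. A penalty of $1/n$ per off-path step changes neither the optimal policies nor the optimal value, yet raises this count to a tower of exponentials of height $\Omega(n)$. For every $\beta<1$, there are corridors on which the tower survives all fixed bonuses averaging at most $\beta$ times the per-step penalty, while a bonus equal to the penalty removes it.

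We also prove a tower bound for sampled REINFORCE without a baseline, on a hidden-path task with a free stop action. It holds even with enough memory to act optimally.

Finally, exact gradient ascent on a history table becomes near-optimal in every horizon-$H$ POMDP within a tower of height $H$ plus an iterated logarithm. A two-action corridor matches this height up to $O(\log H)$.

## 1 Introduction

A policy gradient learner improves its behavior at a state only as fast as it visits that state. When advancing is costly, it learns to advance less often, which slows learning at every later state. A penalty can therefore leave the best policy intact while removing the experience needed to find it.

Malegaonkar, Patil and Christensen (2026), hereafter MPC, document this effect on MysteryPath. A cost of $1/T_{\max}$ per off-path step drives all six of their architectures to zero success, and the frozen agents never encounter the goal in 20 million steps. Both episodic bonuses they test end the freeze, which they read as evidence that the size of the bonus relative to the penalty is immaterial. This raises two questions. How long can a freeze last, and how large must a bonus be to end it?

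Our results for tabular softmax policies are as follows.

- **A separation between linear and tower time.** On one environment with one learner, an avoidable penalty raises the number of exact gradient steps from $O(n)$ to a tower of height $\Omega(n)$ (Theorem 1).

- **A threshold for rescue.** On corridors, a fixed bonus equal to the per-step penalty restores fast learning. No smaller constant multiple of the penalty suffices on all corridors, however it is distributed (Theorem 2).

- **A sampling failure that adequate memory does not repair.** In tasks with costly probes and a free stop action, REINFORCE is unlikely to see the goal for a tower of episodes, unless its memory takes exponentially many values at the early probes. With very small memory it is unlikely ever to see the goal (Theorem 3).

- **A matching upper bound.** For exact gradients and history tables, the worst-case tower height equals the horizon up to a logarithmic term (Theorem 4 and Corollary 2).

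The closest earlier lower bound is that of Li et al. (2023), which is doubly exponential in the effective horizon. It holds even with a uniform start distribution, whereas our episodes start at one location, as in MysteryPath. We know of no earlier non-elementary lower bound for softmax policy gradient. Our upper bound shows that the delay is finite and that its height cannot be substantially increased.

Sections 2 and 3 describe the learners and environments. Section 4 states the lower bounds and Section 5 the upper bound. All proofs are in the appendix.

## 2 Background

### 2.1 POMDPs and Memory

We consider undiscounted episodic POMDPs with finite action set $A$, finite observation set $O$, and at most $H$ decisions per episode. A *memory* is a fixed map $m$ from histories $h=(o_0,a_0,\dots,o_t)$ to a finite set. The agent uses the policy

$$\pi_\theta(a\mid h)\propto \exp\theta(m(h),a).$$

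When $m$ is the identity, we call $\theta$ a *history table*. We write $J(\theta)$ for the expected return and $J^\star$ for its maximum over all history-dependent policies.

### 2.2 Softmax Policy Gradient

*Exact gradient ascent* performs $\theta_{i+1}=\theta_i+\eta\nabla J(\theta_i)$. For a history table, the policy gradient theorem (Sutton et al. 2000) gives

$$\frac{\partial J}{\partial\theta(h,a)}=d(h)\,\pi(a\mid h)\,\big(Q(h,a)-V(h)\big). \tag{1}$$

Here $d(h)$ is the probability of reaching $h$, and $Q,V$ are the value functions of the current policy.

*REINFORCE* (Williams 1992) samples one episode and then performs

$$\theta\leftarrow\theta+\eta\sum_t G_t\,\nabla\ln\pi_\theta(a_t\mid h_t), \tag{2}$$

where $G_t$ is the reward collected from step $t$ onward.

Agarwal et al. (2021) prove asymptotic convergence of exact gradient ascent in discounted MDPs with a full-support start distribution. They also exhibit a chain with exponentially small gradients. Mei et al. (2020) obtain an $O(1/i)$ rate, with a constant that depends on how small the probability of an optimal action becomes. Li et al. (2023) show that $\eta^{-1}|S|^{2^{\Omega(1/(1-\gamma))}}$ iterations can be necessary with $|S|$ states and discount $\gamma$.

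Laroche and Tachet des Combes (2021, 2022) study chains with an opt-out action and the exponential delays caused by slow unlearning. Mei and Osband (2026) study escape from nearly deterministic policies. Robertson et al. (2025) prove almost-sure convergence of REINFORCE in finite-horizon MDPs for any constant step size.

### 2.3 Penalties and Bonuses

Small costs along the rewarding route are a familiar benchmark device. They appear in Deep Sea (Osband et al. 2019) and in anti-shaped combination locks (Agarwal et al. 2020). Our corridor belongs to this family, and the contribution is its analysis.

Episodic bonuses such as E3B (Henaff et al. 2022) and NovelD (Zhang et al. 2021) reward novelty within an episode. As in MPC's bonus-redundancy proposition, we model a bonus as a fixed nonnegative function of the observations seen so far.

## 3 Setup

**Common design.** Every learner starts at $\theta=0$ and uses a constant step size $\eta>0$. Its *success probability* is the probability that its current policy reaches the goal. We define

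$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(j+1)=2^{\operatorname{tow}(j)},\qquad \log^*x=\min\{j:\operatorname{tow}(j)\ge x\}.$$

**Environments.**

- **Corridor$(n,K)$.** The agent starts on tile 1 of $n$ and observes its tile. Each tile has $K$ equivalent forward actions and one exit action. Advancing from tile $n$ reaches the goal. Exiting from tile $k$ forces $k-1$ off-path steps back to the start, with no further decisions, and ends the episode. The policy has one row of logits per tile. For $K=1$ this is a history table with $H=n$.

- **HiddenPath$(n)$.** This chains $n$ copies of MPC's one-cell abstraction of MysteryPath. In each episode, every stage independently has a trap on its left or right with equal probability. The safe side advances the agent. The trap causes a fall back to stage 1, with the layout unchanged. The agent observes its stage and whether it fell. A third action, stop, ends the episode at no cost and represents the zero-cost region in MPC's experiments. The horizon is $H=n(n+3)/2$.

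**Reward variants.**

- *Sparse* pays 1 at the goal.
- *Penalty* also charges $c$ per off-path step in Corridor, or $c$ per fall in HiddenPath.
- A *bonus* on Corridor adds $b_j\ge0$ for advancing from tile $j$. Without a bonus, all $b_j$ are zero.

The corridor penalty is avoidable in the strongest sense. With or without it, the optimal policies are those that always advance, and their return is exactly 1.

## 4 Results

### 4.1 An Avoidable Penalty Turns Linear Time into a Tower

**Theorem 1 (Linear versus tower).** Let $n$ be sufficiently large, $K=\lceil n/4.6\rceil$ and $\eta\le1/100$. Run exact gradient ascent on Corridor$(n,K)$. The initial success probability exceeds $0.01$.

1. With the sparse reward, the success probability at iteration $i\ge1$ is at least $1-200n/(\eta i)$.
2. With the penalty $c=1/n$, it is below $0.05$ at every iteration
$$i<\eta^{-1}\operatorname{tow}(\lfloor n/50\rfloor).$$
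The success probabilities of all these iterations sum to at most $1+K/\eta$.

Each unprofitable crossing of a tile lowers its forward logits. Eventually the probability of crossing is exponentially small in the accumulated number of crossings. The traffic leaving the tile is then logarithmic in the traffic entering it, and these logarithms compose along the corridor.

The $K$ forward actions serve only to set the initial odds. The same proof applies to two actions initialized at odds $K:1$.

### 4.2 A Bonus Must Cover the Penalty

**Theorem 2 (Rescue threshold).** Fix $\sigma\in(0,1]$ and $\beta\in[0,1)$. There is a constant $\kappa$ such that the following holds for all sufficiently large $n$ and all $\eta\le1/100$. Run exact gradient ascent on Corridor$(n,\lceil n/\kappa\rceil)$ with penalty $c=\sigma/n$ and a fixed bonus. The initial success probability is at least $e^{-\kappa}$.

1. If $b_j\ge c$ for every $j$, the success probability at iteration $i\ge1$ is at least $1-2ne^{\kappa}/(\eta i)$.
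2. If $\frac1n\sum_j b_j\le\beta c$, it is below $0.05$ at every iteration
$$i<\eta^{-1}\operatorname{tow}\big(\lfloor(1-\beta)n/4\rfloor\big).$$

Part 2 covers bonuses paid at every step and bonuses concentrated on a few transitions. The total penalty in an episode is less than $\sigma$, so an arbitrarily small constant fraction of the goal reward can cause a tower delay.

### 4.3 A Sampled Learner Does Not See the Goal

The next result applies to a class of POMDPs and allows a flat penalty per fall.

**Definition 1 (Priced task).** An episodic POMDP is *$(n,c,\rho)$-priced*, for $c,\rho>0$, if:

- an action $\bot$ is always available and ends the episode with reward 0;
- apart from a payment at the goal, all rewards are nonpositive;
- certain pairs $(h,a)$ with $a\ne\bot$ are designated *probes*, and each incurs a penalty of at least $c$ with conditional probability at least $\rho$;
- every successful episode contains at least $n$ probes.

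Moves that are not probes may be free.

**Theorem 3 (Sampling failure).** Run REINFORCE, with any $\eta>0$ and any fixed memory, on an $(n,c,\rho)$-priced task. For an integer $M\ge1$, put

$$\lambda=\min(1,\eta c),\qquad D=\frac{M|A|}{\rho\lambda}.$$

1. Let $k\le n$. Suppose the memory takes at most $M$ values over all histories at which one of an episode's first $k$ probes can occur. Then the probability of any success in the first $\operatorname{tow}(k)$ episodes is at most
$$4D^2e^{-(n-k)/|A|}.$$
2. Suppose the memory takes at most $M$ values in total, and $M|A|\le n$. Then the probability of ever succeeding is at most
$$2|A|D\,e^{M-n/|A|}.$$

**Corollary 1 (Hidden paths).** Fix $\eta>0$ and run REINFORCE on HiddenPath$(n)$. Let the memory record the current stage and all trap sides discovered so far.

1. With the sparse reward, the first success takes at most $3^n$ episodes in expectation.
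2. With the penalty $c=1/H$, every optimal policy still succeeds with probability 1, and this memory supports an optimal policy. Nevertheless, the probability of any success in the first $\operatorname{tow}(\lfloor n/6\rfloor)$ episodes is $e^{-\Omega(n)}$.

The penalized learner is thus far slower to find the goal than an agent that never updates its policy.

## 5 The Worst-Case Duration of a Freeze

With exact gradients and a history table, each decision can cost at most one exponential. No assumption on the start distribution is needed.

**Theorem 4 (Every freeze ends).** Consider any episodic POMDP with at most $H$ decisions whose episode returns lie in an interval of length $B$. Run exact gradient ascent on a history table with $\eta B\le1$. For $\varepsilon\in(0,1)$, we have $J(\theta_i)\ge J^\star-\varepsilon B$ whenever

$$i\ \ge\ \frac1{\eta B}\operatorname{tow}\!\left(H+\log^*\frac{36|A|^2|O|(2H+1)^3}{\varepsilon^3}\right).$$

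The logits at a history always sum to zero. This forces every action to receive at least a logarithmic amount of the traffic reaching that history. Backward induction then loses one exponential per decision.

**Corollary 2 (The height is tight).** Fix $\eta\le1/100$. Consider POMDPs with horizon $H$, two actions, at most $H+1$ observations and returns in $[-1,1]$. Let $N(H)$ be the worst-case number of exact gradient steps on a history table needed to come within $1/2$ of $J^\star$. For large $H$,

$$\operatorname{tow}\big(H-\lceil3\ln H\rceil\big)\ \le\ \eta N(H)\ \le\ \operatorname{tow}\big(H+\log^*H+O(1)\big).$$

The lower bound is attained by a sparse reward with an avoidable penalty.

## 6 Discussion

**What an unchanged optimum guarantees.** MPC calibrate their penalty by checking that it preserves the optimum. Corollary 2 shows that this check gives essentially no worst-case protection in our model. Avoidable penalties attain, up to $O(\log H)$ in the tower height, the longest delay that any reward of the same range can cause.

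**Bonus magnitude.** Theorem 2 rules out a general guarantee of rescue regardless of magnitude. It is compatible with MPC's measurements, because their ratio of $0.3$ for NovelD compares a bonus per step with a penalty per fall. Their reported 6.1 falls per episode for the GRU cost about $0.05$. Their reported bonus of $0.0023$ per step amounts to about $0.29$ over a full-length episode. These figures are averaged differently, so the comparison is rough, but it suggests that NovelD exceeded the penalty actually paid.

**Limitations.** The theorems concern tabular softmax policies with fixed memory and fixed bonuses. They do not cover PPO, entropy regularization, adaptive optimizers or learned representations. Theorem 3 uses an explicit stop action and no baseline, and Theorem 4 covers exact gradients only. The lower bounds are asymptotic and use a single start location, so they do not strengthen the bound of Li et al. for uniform start distributions.

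## 7 Conclusion

For tabular softmax policy gradient, a penalty that preserves both the optimal policies and their value can turn linear learning time into a tower of exponentials. On corridors, a fixed bonus removes this delay when it covers the per-step penalty, and no smaller constant fraction always suffices. With exact gradients and history tables, the worst-case height of the tower is the horizon, up to a logarithmic term.

## Appendix A: Formal Results and Proofs

### A.1 The Corridor Recursion

Let $p_k$ be the total probability of advancing from tile $k$. Put

$$z_k=\ln\frac{p_k}{1-p_k},\qquad f_k=p_1\cdots p_k,\qquad f_0=1,\qquad R=1+cn.$$

The success probability is $f_n$, and the sparse reward is the case $c=0$. An argument $(i)$ denotes the iteration.

An episode with $\ell$ forward moves returns $\sum_{j\le \ell}(b_j-c)+R\,\mathbf 1[\ell=n]$. Hence $J=W_1$ and $\partial J/\partial p_k=W_k/p_k$, where

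$$W_k=Rf_n+\sum_{j=k}^n(b_j-c)f_j .$$

By symmetry, the forward logits at a tile remain equal. The derivative of $p_k$ is $p_k(1-p_k)/K$ in each forward logit and $-p_k(1-p_k)$ in the exit logit. With $s=\eta(1+1/K)\in[\eta,2\eta]$, gradient ascent therefore becomes

$$z_k(0)=\ln K,\qquad z_k(i+1)=z_k(i)+s\,\big(1-p_k(i)\big)\,W_k(i).$$

A change of variable removes the factor $1-p_k$. It plays a role similar to the balance laws for deep networks (Du, Hu and Lee 2018).

**Lemma 1.** Let $\psi(z)=z+e^z$. In one iteration, $\psi(z_k)$ changes by at least $sW_k$. If $s|W_k|\le1$, it changes by at most $sW_k+s^2W_k^2/4$.

*Proof.* Drop the index and let $\Delta=s(1-p)W$. Since $1+e^z=1/(1-p)$,

$$\psi(z+\Delta)-\psi(z)=sW+e^z(e^\Delta-1-\Delta).$$

The last term is nonnegative. For $|\Delta|\le1$ it is at most $e^z\Delta^2=p(1-p)s^2W^2\le s^2W^2/4$. ∎

**Lemma 2 (Fast learning).** We have $f_n(0)\ge e^{-n/K}$. If $b_j\ge c$ for every $j$, then for $i\ge1$,

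$$f_n(i)\ge1-\frac{2ne^{n/K}}{\eta i}.$$

*Proof.* First, $f_n(0)=(1+1/K)^{-n}\ge e^{-n/K}$. Under the hypothesis, $W_k\ge f_n>0$. Every $z_k$ therefore increases, and so does $f_n$. Lemma 1 gives

$$2e^{z_k(i)}\ge\psi(z_k(i))\ge\eta i\,e^{-n/K}.$$

Finally, $1-f_n\le\sum_k(1-p_k)\le\sum_ke^{-z_k}$. ∎

### A.2 The Freeze Lemma

The tower is built from tiles beyond which the bonus never catches up with the penalty. For $0<c'\le c$, call tile $k$ *$c'$-costly* if

$$\sum_{j=k}^{\ell}(b_j-c+c')\le0\qquad\text{for all }k\le\ell\le n.$$

**Lemma 3 (Freeze).** Assume $\eta\le1/100$, $cn\le1$ and $\sum_jb_j\le1$. Suppose there are $P$ tiles that are $c'$-costly. Put

$$q=1+\frac2{3K},\qquad L=\frac{3K}2+\ln(4nK).$$

Let $1\le g\le P$ be an integer satisfying

$$0.363\,c'K^2(q^g-1)\ \ge\ L+\ln(4L). \tag{3}$$

Then $f_n(i)\le q^{-P}$ for all $i<\eta^{-1}\operatorname{tow}(P-g)$. The sum of $f_n(i)$ over these iterations is at most $1+K/\eta$.

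*Proof.* Let the costly tiles be $k_1<\dots<k_P$. Put $\alpha=2.03$ and $\bar c=0.985c'$, and define

$$y_j(i)=s\sum_{l<i}f_j(l),\qquad u_k(i)=\bar c\sum_{j=k}^ny_j(i).$$

*Step 1 (bounding the logits).* The sequence $f_j$ is nonnegative and nonincreasing in $j$. For a costly tile $k$, summation by parts gives $\sum_{j\ge k}(b_j-c+c')f_j\le0$. Since $R\le2$,

$$W_k\le2f_n-c'\sum_{j\ge k}f_j .$$

Also $|W_k|\le3$ and $s\le1/50$. By Lemma 1, the change in $\psi(z_k)$ is at most $s\varphi(W_k)$, where $\varphi(x)=x+0.015|x|$. The function $\varphi$ is increasing and subadditive, so

$$\varphi(W_k)\le\alpha f_n-\bar c\sum_{j\ge k}f_j.$$

Summing over iterations gives

$$\psi(z_k(i))\le K+\ln K+\alpha y_n(i)-u_k(i). \tag{4}$$

Let $I$ be the first iteration with $\alpha y_n(I)\ge K/2$, or $I=\infty$ if there is none. For $i<I$ and costly $k$, inequality (4) gives

$$\psi(z_k)\le \frac{3K}2+\ln K-u_k.$$

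In particular $\psi(z_k)\le\psi(\ln(3K/2))$, so $e^{z_k}\le3K/2$. Moreover, $p_k\le e^{z_k}\le e^{\psi(z_k)}$. Thus

$$p_k(i)\le q^{-1},\qquad p_k(i)\le Ke^{3K/2}e^{-u_k(i)}. \tag{5}$$

It follows that $f_n(i)\le q^{-P}$ for $i<I$. The definition of $I$ also gives $\sum_{i<I}f_n(i)\le1+K/\eta$. It remains to prove $\eta I\ge\operatorname{tow}(P-g)$, for which we may assume that $I$ is finite.

*Step 2 (the last $g$ costly tiles).* There are $l$ costly tiles after $k_{P-l}$. The first bound in (5) therefore gives

$$y_{k_{P-l}}(I)\ge q^l\,y_n(I)\ge \frac{q^lK}{2\alpha}.$$

Sum over $0\le l<g$. Since $3\bar c/(4\alpha)\ge0.363c'$, condition (3) yields

$$u_{k_{P-g+1}}(I)\ge\frac{3\bar cK^2}{4\alpha}(q^g-1)\ge L+\ln(4L). \tag{6}$$

*Step 3 (one exponential per tile).* Let $k$ be costly. In one iteration, $u_k$ increases by at most $\bar cnsf_k\le1$. Use $e^x-1\le2x$ on $[0,1]$, followed by $f_k=p_kf_{k-1}$ and the second bound in (5):

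$$e^{u_k(I)}-1\le2\bar cn\sum_{i<I}sf_k(i)e^{u_k(i)}\le2\bar cnKe^{3K/2}\,y_{k-1}(I).$$

If $u_k(I)\ge1$, the left side is at least $e^{u_k(I)}/2$. Consequently,

$$\bar c\,y_{k-1}(I)\ge e^{u_k(I)-L}. \tag{7}$$

The left side of (7) is at most $u_{k'}(I)$ for every tile $k'<k$. It is also at most $y_0(I)=sI$. Now consider the sequence

$$u_{k_{P-g+1}}(I),\ u_{k_{P-g}}(I),\ \dots,\ u_{k_1}(I),\ sI .$$

Each term $x\ge1$ is followed by a term of at least $e^{x-L}$. By (6), the second term is at least $4L\ge\operatorname{tow}(1)$. For $x\ge4L$,

$$e^{x-L}\ge e^{3x/4}\ge2^x\ge4L.$$

There are $P-g$ terms after the second. Hence $sI\ge\operatorname{tow}(P-g+1)\ge2\operatorname{tow}(P-g)$. Since $s\le2\eta$, the lemma follows. ∎

### A.3 Proofs of Theorems 1 and 2

When $K=\lceil n/\kappa\rceil$ for a constant $\kappa$ and $n\to\infty$, we have

$$\frac{L+\ln(4L)}K\to\frac32,\qquad q^{n}\to e^{2\kappa/3}.$$

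*Proof of Theorem 1.* Since $e^{4.6}<100$, Lemma 2 proves the initial bound and part 1.

For part 2, every tile is $c$-costly, so take $c'=1/n$, $P=n$ and $g=n-\lfloor n/50\rfloor$. Then

$$q^g\to\exp\big(\tfrac23\cdot4.6\cdot0.98\big)>e^3>20.08.$$

The left side of (3), divided by $K$, has limit greater than $0.363\cdot19.08/4.6>1.5$. Thus (3) holds for large $n$. Also $q^{-n}\le q^{-g}<0.05$ for large $n$. Lemma 3 gives both claims. ∎

*Proof of Theorem 2.* Lemma 2 proves the initial bound and part 1 for any $\kappa$.

For part 2, take $c'=c(1-\beta)/2$. We count the tiles that are not $c'$-costly by the standard rising-sun covering argument. The leftmost such tile begins an interval on which the average bonus exceeds $c-c'=c(1+\beta)/2$. Select this interval and repeat to its right.

The selected intervals are disjoint and cover all tiles that are not costly. Since the bonus is nonnegative, their total length is at most

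$$\frac{\sum_jb_j}{c-c'}\le\frac{2\beta n}{1+\beta}.$$

Therefore $P\ge n(1-\beta)/(1+\beta)\ge(1-\beta)n/2$.

Take $g=\lceil P/2\rceil$. Then $g\ge(1-\beta)n/4$ and $P-g\ge\lfloor(1-\beta)n/4\rfloor$. Uniformly over the allowed bonuses, the left side of (3) divided by $K$ is at least

$$0.363\,\frac{\sigma(1-\beta)}{2\kappa}\big(e^{(1-\beta)\kappa/6}-1\big)-o(1).$$

Likewise, $q^{-P}\le e^{-(1-\beta)\kappa/3}+o(1)$. Choose $\kappa$ so large that the first limit exceeds $3/2$ and the second is below $0.05$. Lemma 3 then applies for large $n$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Before the first success, every update favors stopping. We use this to compare the numbers of episodes that reach successive probes.

*Proof of Theorem 3.* Delete the payment at the goal. This does not change the distribution of the time of first success, and it makes every $G_t$ nonpositive.

*Step 1 (stopping remains most likely).* For a memory value $x$ and an action $a\ne\bot$, define

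$$\Gamma(x,a)=\theta(x,\bot)-\theta(x,a).$$

A step that selects $\bot$ has $G_t=0$. By (2), an episode therefore changes $\Gamma(x,a)$ by

$$\eta\sum_{t:\ m(h_t)=x,\ a_t\ne\bot}|G_t|\,\Big(\pi(\bot\mid x)-\pi(a\mid x)+\mathbf 1[a_t=a]\Big).$$

By induction, all the gaps $\Gamma$ are nonnegative and nondecreasing. Call a probe *penalized* if it incurs a penalty of at least $c$. An episode containing a penalized probe at $(x,a)$ increases $\Gamma(x,a)$ by at least $\eta c\ge\lambda$. Throughout training,

$$\pi(\bot\mid x)\ge\frac1{|A|},\qquad \pi(a\mid x)\le e^{-\Gamma(x,a)}. \tag{8}$$

From any point of an episode, the expected number of remaining decisions is thus at most $|A|$. After its $k$th probe, an episode needs at least $n-k$ further non-stop decisions to succeed. Their conditional probability is at most

$$(1-1/|A|)^{n-k}\le e^{-(n-k)/|A|}. \tag{9}$$

*Step 2 (one logarithm per probe).* Let $T=\operatorname{tow}(k)$. Let $Y_j$ be the expected number of the first $T$ episodes that contain at least $j$ probes, so $Y_0=T$.

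Fix $1\le j\le k$ and a pair $(x,a)$. Let $X_i$ count those of the first $i$ episodes whose $j$th probe occurs at $(x,a)$ and is penalized. Let $v_i$ be the probability, given all earlier episodes, that episode $i$ contains at least $j-1$ probes.

During episode $i$, each decision uses $(x,a)$ with conditional probability at most $e^{-\lambda X_{i-1}}$, by (8). The probability that its $j$th probe occurs there, given the earlier episodes, is consequently at most $v_i|A|e^{-\lambda X_{i-1}}$. Since $e^\lambda-1\le2$,

$$\mathbb E\big[e^{\lambda X_i}-e^{\lambda X_{i-1}}\big]\le2|A|\,\mathbb E v_i .$$

Summing over $i$ and applying Jensen's inequality gives

$$\mathbb EX_T\le\lambda^{-1}\ln(1+2|A|Y_{j-1}).$$

There are at most $M|A|$ relevant pairs. Their values of $\mathbb EX_T$ sum to at least $\rho Y_j$, by the definition of a probe. Hence

$$Y_j\le D\ln(1+2|A|Y_{j-1}). \tag{10}$$

We claim that $Y_j\le4D^2\operatorname{tow}(k-j)$. This holds at $j=0$. For the inductive step, put $w=\operatorname{tow}(k-j)\ge1$ and note that $D\ge|A|\ge2$. Then (10) gives

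$$Y_j\le D\ln(12D^3\,2^w)\le Dw\big(1+\ln(12D^3)\big)\le4D^2w .$$

Thus $Y_k\le4D^2$. By (9), the expected number of successes in the first $T$ episodes is at most $4D^2e^{-(n-k)/|A|}$. This proves part 1.

*Step 3 (small memories).* Fix $(x,a)$. Now let $X_i$ count those of the first $i$ episodes in which the first probe at $(x,a)$ is penalized. Let $v_i$ be the probability, given the earlier episodes, that episode $i$ contains a probe at $(x,a)$. Since $1-e^{-\lambda}\ge\lambda/2$,

$$\mathbb E\big[e^{-\lambda X_{i-1}}-e^{-\lambda X_i}\big]\ge\frac{\rho\lambda}2\,\mathbb E\big[v_ie^{-\lambda X_{i-1}}\big].$$

Summing over all $i$ gives $\sum_i\mathbb E[v_ie^{-\lambda X_{i-1}}]\le2/(\rho\lambda)$.

By (8), the conditional probability that episode $i$ contains two probes at $(x,a)$ is at most $v_i|A|e^{-\lambda X_{i-1}}$. Every episode with $M|A|$ probes repeats some pair. The expected number of such episodes, over all of training, is therefore at most

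$$M|A|\cdot\frac{2|A|}{\rho\lambda}=2|A|D.$$

Applying (9) with $k=M|A|$ proves part 2. ∎

*Proof of Corollary 1.* With the sparse reward, no update occurs before the first success. The uniform policy crosses all stages without falling with probability $3^{-n}$. This proves part 1.

For part 2, designate the first attempt at each stage as a probe. Its trap side is independent of the history, so the task is $(n,c,1/2)$-priced.

A policy with success probability $p$ makes at least $np$ probes in expectation. Its return is therefore at most $p(1-cn/2)$, and $1-cn/2>0$. A policy that never stops and avoids every known trap falls at most once per stage. It finishes within $n+\sum_{j\le n}j=H$ steps and has expected return $1-cn/2$. This proves both claims about optimal policies.

At the $j$th probe, the memory has $2^{j-1}$ possible values. For $k=\lfloor n/6\rfloor$, we may therefore take $M=2^k\le e^{n/8}$. Theorem 3, with $|A|=3$, bounds the probability of any success by

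$$144\lambda^{-2}e^{n/4}e^{-5n/18}=O\big(n^4e^{-n/36}\big).\qquad∎$$

### A.5 Proofs of Theorem 4 and Corollary 2

Dividing the rewards by $B$ and multiplying $\eta$ by $B$ leaves the iterates unchanged. We may thus assume $B=1$ and $\eta\le1$. All advantages $Q_i(h,a)-V_i(h)$ then lie in $[-1,1]$, and all gaps $V^\star(h)-V_i(h)$ lie in $[0,1]$. We consider only reachable histories.

The first lemma is known (Agarwal et al. 2021 for small steps; Liu, Li and Wei 2024 for all steps). We include its short proof.

**Lemma 4 (Monotonicity).** For every history $h$, the value $V_i(h)$ is nondecreasing in $i$.

*Proof.* By (1), $\pi_{i+1}(a\mid h)$ is proportional to $\pi_i(a\mid h)e^{x_a}$, where $x_a$ has the sign of $Q_i(h,a)-V_i(h)$. Therefore

$$\sum_a\pi_i(a\mid h)e^{x_a}\big(Q_i(h,a)-V_i(h)\big)\ge\sum_a\pi_i(a\mid h)\big(Q_i(h,a)-V_i(h)\big)=0 .$$

Thus $\sum_a\pi_{i+1}(a\mid h)Q_i(h,a)\ge V_i(h)$ at every history. Backward induction completes the proof. ∎

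For a history $h$ and an action $a$, define the accumulated traffic

$$\tau_i(h)=\eta\sum_{l<i}d_l(h),\qquad y_i(h,a)=\eta\sum_{l<i}d_l(h)\pi_l(a\mid h).$$

**Lemma 5 (Traffic through an action).** Fix $(h,a)$ and abbreviate $y_i=y_i(h,a)$.

1. For every $i$, we have $1+\tau_i(h)\le e^{|A|y_i}$.
2. Let $0<\delta\le1$ and $i_0\le i$. If $Q_l(h,a)-V_l(h)\ge\delta$ for all $i_0\le l<i$, then
$$y_i\le\frac{3|A|(y_{i_0}+1)}{\delta^2}.$$

*Proof.* Suppress $h$. Put $w_i=y_{i+1}-y_i\le1$, and let

$$\mu_i=\min_{l\le i}\ \min_{a'}\theta_l(a')\le0.$$

By (1), the logits sum to zero. At iteration $i$ they therefore all lie in $[\mu_i,(|A|-1)|\mu_i|]$.

Let $Z=\sum_{a'}e^{\theta_i(a')}$. The map $x\mapsto x-\eta d_ie^x/Z$ is nondecreasing for $x\le\ln Z$. For every action $a'$, it follows that

$$\theta_{i+1}(a')\ge\theta_i(a')-\eta d_i\pi_i(a')\ge\mu_i-\eta d_ie^{\mu_i}/Z .$$

Since $w_i=\eta d_ie^{\theta_i(a)}/Z$, we obtain

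$$\mu_{i+1}\ge\mu_i-w_i\,e^{\mu_i-\theta_i(a)}. \tag{11}$$

For part 1, note that $\mu_i\le\theta_i(a)$. Inequality (11) then gives $|\mu_i|\le y_i$, and so $\pi_i(a)\ge e^{-|A|y_i}/|A|$. Hence

$$e^{|A|y_{i+1}}-e^{|A|y_i}\ge|A|w_ie^{|A|y_i}\ge\eta d_i .$$

Summing over iterations proves part 1.

For part 2, equation (1) gives, for $i_0\le l\le i$,

$$\theta_l(a)-\mu_l\ge\theta_l(a)-\theta_{i_0}(a)\ge\delta(y_l-y_{i_0}).$$

Insert this into (11). Since $w_l\le1$, comparison with an integral yields

$$|\mu_i|\le y_{i_0}+\sum_{l=i_0}^{i-1}w_le^{-\delta(y_l-y_{i_0})}\le y_{i_0}+e^\delta\int_0^\infty e^{-\delta x}\,dx\le y_{i_0}+\frac3\delta .$$

Consequently,

$$\delta(y_i-y_{i_0})\le\theta_i(a)-\mu_i\le|A|\,|\mu_i|\le|A|\Big(y_{i_0}+\frac3\delta\Big),$$

which implies part 2. ∎

*Proof of Theorem 4.* Put

$$\delta=\frac\varepsilon{2H+1},\qquad C=\frac{9|A|^2|O|}{\delta^3},\qquad T_0=1,\qquad T_j=e^{CT_{j-1}}.$$

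We prove by induction on $j$ that, at every history with at most $j$ decisions remaining,

$$\tau_i(h)\ge T_j\quad\Longrightarrow\quad V_i(h)\ge V^\star(h)-2j\delta . \tag{12}$$

This is immediate at terminal histories. Otherwise, let $a$ be an optimal action at $h$, and write $y_i=y_i(h,a)$. Each successor history satisfies

$$\tau_i(h,a,o)=\Pr(o\mid h,a)\,y_i.$$

Let $i_0$ be the first iteration with $y_{i_0}\ge|O|T_{j-1}/\delta$, or $\infty$ if there is none. From $i_0$ onward, the induction hypothesis applies to every successor of probability at least $\delta/|O|$. The remaining successors have total probability at most $\delta$. Hence

$$Q_l(h,a)\ge V^\star(h)-(2j-1)\delta\qquad\text{for }l\ge i_0 .$$

Suppose that $V_i(h)<V^\star(h)-2j\delta$. If $i\ge i_0$, Lemma 4 shows that $a$ has advantage at least $\delta$ throughout $[i_0,i]$. Also $y_{i_0}\le|O|T_{j-1}/\delta+1$. Part 2 of Lemma 5 therefore gives

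$$y_i\le\frac{9|A||O|T_{j-1}}{\delta^3} .$$

The same bound holds for $i<i_0$ by the definition of $i_0$. Part 1 of Lemma 5 now gives $\tau_i(h)<T_j$. This proves (12).

For an initial observation $o$, we have $\tau_i(o)=\eta i\Pr(o)$. Discarding those of probability below $\delta/|O|$ loses at most $\delta$. Thus $J(\theta_i)\ge J^\star-(2H+1)\delta$ whenever $\eta i\ge|O|T_H/\delta$.

Finally, $4Ce^{CT}\le2^{4CT}$ for $C,T\ge1$. Induction gives

$$\frac{|O|T_H}\delta\le4CT_H\le\operatorname{tow}\big(H+\log^*(4C)\big),$$

which is the stated bound. ∎

*Proof of Corollary 2.* The upper bound is Theorem 4 with $B=2$ and $\varepsilon=1/4$.

For the lower bound, take Corridor$(H,1)$ with $c=1/H$, no bonus, and the exit cost paid on termination. It has two actions, $H$ tile observations and one terminal observation. Its returns lie in $[-1,1]$.

In Lemma 3, set $c'=c$, $P=H$ and $g=\lceil3\ln H\rceil$. Here $q=5/3$, so $q^g\ge H^{3/2}$. The left side of (3) is $\Omega(\sqrt H)$ and the right side is $O(\log H)$. Thus (3) holds for large $H$.

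For all $i<\eta^{-1}\operatorname{tow}(H-g)$, it follows that

$$J(\theta_i)\le f_H(i)\le(3/5)^H<\tfrac12,$$

whereas $J^\star=1$. ∎
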